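\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title[Exponential separations between bilevel reformulations]{Exponential separations between the Karush-Kuhn-Tucker and value function reformulations in bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zemkoho and Zhou asked whether the Karush-Kuhn-Tucker (KKT) or the value function reformulation is the better one for solving a given class of bilevel programs. We answer this question for the global solution of linear bilevel programs, with unconditional exponential gaps. For almost all Gaussian problems with a fixed number of upper-level variables and $m$ lower-level variables, the value function approach reaches any fixed accuracy with a bounded number of linear programs. On the same problems, complementarity branching needs $2^{\Omega(m)}$ nodes to improve its root bound by any fixed amount. Our main result concerns branch-and-cut. For almost every lower-level matrix with $m^2$ rows, there is a min-max problem that one value function inequality solves and on which branch-and-cut for the KKT reformulation needs $2^{\Omega((m/\log m)^{1/3})}$ steps, even with general disjunctions, disjunctive cuts, and conflict learning. A similar bound holds for an explicit problem with data in $\{0,\pm1\}$. We also prove an exponential separation in the opposite direction. Finally, we exhibit a value function relaxation that never needs more nodes than complementarity branching and can be exponentially better than both classical approaches at once.
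\end{abstract}
\maketitle

\section{Introduction}
We study the optimistic bilevel program
\begin{equation}\label{P}\tag{P}
\min_{x,y}~F(x,y)\;\;\mbox{s.t.}\;\;G(x,y)\le0,\;\;y\in S(x):=\arg\min_y\{c^\top y\mid g(x,y)\le0\}
\end{equation}
with $x\in\R^n$ and $y\in\R^m$, where $F$ and $G$ are affine and $g(x,y):=Ax+By-b\in\R^q$. We set
\[
\mathcal H:=\{(x,y)\mid G(x,y)\le0,\ g(x,y)\le0\},\qquad Z:=\{z\in\R^q\mid z\ge0,\ c+B^\top z=0\},
\]
and write $X$ for the projection of $\mathcal H$ on the $x$-space. We assume that \eqref{P} is feasible and that $\mathcal H$ is bounded. The optimal value of \eqref{P} is denoted by $F^*$, and $F^0:=\min_{\mathcal H}F$ is the value of its high-point relaxation.

Problem \eqref{P} is globally equivalent to its KKT reformulation
\begin{equation}\label{KKTR}\tag{KKTR}
\min_{x,y,z}~F(x,y)\;\;\mbox{s.t.}\;\;(x,y)\in\mathcal H,\;\;z\in Z,\;\;z_ig_i(x,y)=0,\;\;i=1,\dots,q,
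\end{equation}
and to its lower-level value function (LLVF) reformulation
\begin{equation}\label{LLVFR}\tag{LLVFR}
\min_{x,y}~F(x,y)\;\;\mbox{s.t.}\;\;(x,y)\in\mathcal H,\;\;c^\top y\le\varphi(x):=\min_{y'}\{c^\top y'\mid g(x,y')\le0\}.
\end{equation}
Each model supports a family of global algorithms. Those for \eqref{KKTR} branch on the complementarity conditions \cite{BM,HJS,BEERS}, pass a big-$M$ model to a mixed-integer solver \cite{FM}, or add disjunctive cuts \cite{AHS}. Those for \eqref{LLVFR} refine an upper estimate of $\varphi$, using its convexity \cite{TMV,DF} or a growing list of lower-level responses \cite{MLB,NWYZ}.

Zemkoho and Zhou \cite{ZZ} raised the question of whether one reformulation is preferable on a given class of problems. They compared assumptions, optimality conditions, and semismooth Newton methods. They found no theoretical winner, but a clear numerical advantage for \eqref{LLVFR}. Experiments with global methods point the same way: constraints derived from strong duality, which is the value function constraint in explicit form, can greatly reduce solution times \cite{ZBZP,KLPS}. NP-hardness, which holds even for $n=1$ \cite{SC}, cannot explain such a difference, since it affects both models equally. In integer programming, methods are separated by lower bounds on the size of their optimality certificates \cite{Jer,Pud,BCDJ,DDM,GP}. We know of no such separation for the two bilevel reformulations, and we organize ours around four questions.

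\smallskip
\noindent\textbf{(Q1)} \emph{Is one reformulation better on typical problems?} Yes, if the upper level is small. For Gaussian problems with $n=o(m)$, accuracy $\varepsilon$ is reached via \eqref{LLVFR} with $(C/\varepsilon^2)^n$ linear programs. Complementarity branching needs $2^{\Omega(m)}$ nodes just to raise its bound from $F^0$ above $F^0+\varepsilon$; see Theorem \ref{thm:typical}.

\smallskip
\noindent\textbf{(Q2)} \emph{Can the full machinery of branch-and-cut replace the value function?} No. Suppose that $y=0$ is always feasible for the follower, so that $c^\top y\le0$ is valid. For almost every matrix $B$ with $m^2$ rows, deriving even a weak form of this inequality from \eqref{KKTR} takes exponentially many steps when the leader controls the right-hand side (Theorem \ref{thm:random}). The same happens when the lower level is the dual of an assignment problem (Theorem \ref{thm:assignment}).

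\smallskip
\noindent\textbf{(Q3)} \emph{Is approximating $\varphi$ always at least as efficient?} No. There are problems that complementarity branching solves with $3n+1$ leaves, and for which estimates of $\varphi$ need exponentially many pieces to improve on $F^0$; see Theorem \ref{thm:reverse}.

\smallskip
\noindent\textbf{(Q4)} \emph{Can one method avoid both weaknesses?} Yes. If the estimate of $\varphi(x)$ may depend on $y$ as well, then \eqref{LLVFR} matches complementarity branching leaf for leaf. It also solves problems that are exponentially hard for both classical approaches; see Theorem \ref{thm:both}.

\smallskip
The answer to (Q2) rests on one observation: apart from complementarity, nothing in \eqref{KKTR} links $(x,y)$ to $z$. A branch-and-cut run is therefore a dag-like communication protocol for finding a violated complementarity condition. Such protocols correspond to monotone real circuits \cite{Pud,HP,GGKS}, whose relation to linear programming is studied in \cite{OP}. Exponential monotone lower bounds are known for certain specially constructed problems of linear algebra \cite{GKRS} and for bipartite matching \cite{CGRSS}. We use Razborov's approximation method \cite{Raz} with robust sunflowers \cite{Ros,ALWZ,LMMPZ}. For the assignment problem, the sunflower lemma is that of \cite{CGRSS}. For random matrices, we prove one for sets cut out by a random half-space.

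Section \ref{sec:frame} defines the certificates to be compared. Sections \ref{sec:typical} and \ref{sec:cut} treat (Q1) and (Q2), and Section \ref{sec:reverse} treats (Q3) and (Q4).

\section{Certificates and framework for comparison}\label{sec:frame}
Whatever its search strategy, a global algorithm ends with a certificate for a lower bound on $F^*$, and the size of this certificate bounds its effort from below. We write $[q]:=\{1,\dots,q\}$, $\|\cdot\|$ for the Euclidean norm, and $e$ for the all-ones vector. The letter $C$ denotes absolute constants, logarithms are natural, and $\inf\emptyset=+\infty$. An event holds \emph{with high probability} if its probability tends to $1$ as $m\to\infty$.

\subsection{Certificates based on the KKT reformulation}
\begin{defn}[KKT tree]
A \emph{KKT tree} is a binary tree in which each inner node selects an index $i$, and its two children impose $g_i(x,y)=0$ and $z_i=0$, respectively. The value of a node is the minimum of $F$ over $\mathcal H\times Z$ under the conditions on the path to it. The \emph{bound} of the tree is the least value of a leaf, and its \emph{size} is the number of leaves.
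\end{defn}

To model branch-and-cut, we introduce binary variables and set
\[
\mathcal D:=\{(z,u)\mid z\mbox{ is a vertex of }Z,\ u\in\{0,1\}^q,\ z_i=0\mbox{ whenever }u_i=0\}.
\]
Given any constants $M_i\ge\max_{\mathcal H}(-g_i)$, complementarity is expressed by the \emph{linking constraints}
\begin{equation}\label{link}
g_i(x,y)+M_i(1-u_i)\ge0,\qquad i\in[q].
\end{equation}
A point of $\mathcal H\times\mathcal D$ violates the $i$th one exactly when $u_i=1$ and $g_i(x,y)<0$.

\begin{defn}[KKT derivation]\label{def:der}
A \emph{KKT derivation} of size $N$ is a sequence of inequalities
\begin{equation}\label{sep}
\alpha_t(x,y)+\beta_t(z,u)\ge0,\qquad t=1,\dots,N,
\end{equation}
with arbitrary functions $\alpha_t:\mathcal H\to\R\cup\{+\infty\}$ and $\beta_t:\mathcal D\to\R\cup\{+\infty\}$. Each inequality must be a linking constraint or be implied, on $\mathcal H\times\mathcal D$, by at most two earlier ones. The derivation has \emph{bound} $\tau$ if its last inequality is $F(x,y)-\tau\ge0$.
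\end{defn}

Every feasible point of \eqref{P} has a multiplier that is a vertex of $Z$, so such a bound satisfies $\tau\le F^*$.

\begin{rem}[scope of the definition]\label{rem:scope}
Anything valid on $\mathcal H$ alone or on $\mathcal D$ alone costs one step. This includes $z_i\le M'u_i$ for any $M'$ that bounds the vertices of $Z$. Consider a node defined by conditions on $(x,y)$, such as an objective cutoff, and conditions on $(z,u)$. A linear inequality valid at this node takes the form \eqref{sep} if we let $\alpha_t$ or $\beta_t$ be $+\infty$ where a condition fails. A nonnegative combination of $k$ inequalities costs at most $k$ steps, and an inequality proved on both sides of a disjunction passes to the parent in at most two steps.

Hence the definition covers complementarity branching, general integer disjunctions on $u$, and spatial branching on $(x,y)$ or on $z$. It also covers all local and global cuts derived from these disjunctions, among them Gomory, split, and lift-and-project cuts, as well as learned conflicts. There is no restriction on coefficients or ranks. It does not cover the introduction of products of primal and dual variables. Such products give $c^\top y=z^\top(Ax-b)$, which is the value function constraint in dual form.
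\end{rem}

\subsection{Certificates based on the value function reformulation}
\begin{defn}[LLVF cover and response list]
An \emph{LLVF cover} of size $N$ consists of convex sets $X_1,\dots,X_N$ with union $X$ and concave functions $\varphi_j\ge\varphi$ on $X_j$. Its bound is
\[
\min_j~\inf\{F(x,y)\mid(x,y)\in\mathcal H,\ x\in X_j,\ c^\top y\le\varphi_j(x)\}.
\]
A \emph{response list} of size $N$ consists of affine maps $r_1,\dots,r_N:\R^n\to\R^m$. Its bound is
\[
\inf\{F(x,y)\mid(x,y)\in\mathcal H,\ c^\top y\le c^\top r_j(x)\mbox{ for all }j\mbox{ with }g(x,r_j(x))\le0\}.
\]
\end{defn}

Covers model spatial branching on $x$, with estimates as strong as the concave envelope. Response lists model discretization methods and the enumeration of lower-level bases. Both bounds are at most $F^*$.

\section{Typical problems with few upper-level variables}\label{sec:typical}
Let $A\in\R^{2m\times n}$ and $B\in\R^{2m\times m}$ have independent standard normal entries. Fix vectors $a$, $c$, $d$ with $\|a\|,\|d\|\le1=\|c\|$, and consider
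\begin{equation}\label{gauss}
\min_{x,y}~a^\top x+d^\top y\;\;\mbox{s.t.}\;\;\|x\|_\infty\le\frac1{10\sqrt n},\;\;y\in\arg\min_y\{c^\top y\mid-e\le Ax+By\le e\}.
\end{equation}
Each of the $2m$ rows gives two lower-level constraints.

\begin{thm}[separation on almost all problems]\label{thm:typical}
For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, if $n\le\delta m$, the following statements hold for problem \eqref{gauss} with high probability:
\begin{itemize}
\item[(i)] $F^*-F^0\ge\frac18(\|d\|-c^\top d)-\varepsilon$;
\item[(ii)] a uniform grid of at most $(C/\varepsilon^2)^n$ boxes $X_j$, with the constants $\varphi_j:=\max_{X_j}\varphi$, is an LLVF cover with bound at least $F^*-\varepsilon$;
\item[(iii)] every KKT tree of size at most $2^{\delta m}$ has bound at most $F^0+\varepsilon$.
\end{itemize}
\end{thm}

By (i), there is a constant gap to be closed unless $d$ is close to a nonnegative multiple of $c$. Since $\varphi$ is convex, the constants in (ii) are found by solving the lower-level problem at the grid points.

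\begin{proof}
Let $\eta$ be a sufficiently small absolute multiple of $\varepsilon^2$, and let $\delta\le1/10$ be sufficiently small in terms of $\eta$. Put $D:=n+m$, $Q:=[A\;B]$, and $\mathcal P:=\{v\in\R^D\mid\|Qv\|_\infty\le1\}$.

\emph{Step 1: the shape of $\mathcal P$.} With high probability, the singular values of $Q$, and hence those of $B$, lie in $[0.3\sqrt m,2.5\sqrt m]$; see \cite[Corollary 5.35]{Ver}. Then $\mathcal P$ lies in the ball of radius $5$. The set $Q\mathcal P$ is a central $D$-dimensional section of $[-1,1]^{2m}$, so it has volume at least $2^D$ by Vaaler's theorem \cite{Vaa}. Thus $\operatorname{vol}\mathcal P\ge(0.8/\sqrt D)^D$, while the unit ball has volume at most $(2\pi\mathrm e/D)^{D/2}$. Let $\mu$ be the mean of the support function of $\mathcal P$ over the unit sphere. By Urysohn's inequality, $\mu$ is at least the radius of the ball with the same volume as $\mathcal P$. Hence $0.19\le\mu\le5$.

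We use two classical theorems; see \cite{AGM}. The Dvoretzky--Milman theorem, applied to this support function, states that with high probability the orthogonal projection of $\mathcal P$ on a uniformly random subspace of dimension at most $c(\eta)D$ lies between the centered balls of radii $\mu-\eta$ and $\mu+\eta$. Here $c(\eta)>0$ depends only on $\eta$. The law of $Q$ is invariant under rotations of $\R^D$, so this conclusion holds for the fixed subspace $\R^n\times\operatorname{span}\{c,d\}$. Kashin's theorem, applied to the uniformly random $m$-dimensional subspace $\ker B^\top$ of $\R^{2m}$, gives with high probability
\begin{equation}\label{kashin}
\sqrt m\,\|\zeta\|\le C\|\zeta\|_1\quad\mbox{for all }\zeta\in\ker B^\top.
\end{equation}

\emph{Step 2: proof of (i) and (ii).} Every $x$ in the box of \eqref{gauss} has $\|x\|\le0.1$. On this box, $\rho(x):=(\mu^2-\|x\|^2)^{1/2}$ is $1$-Lipschitz with values in $[0.16,5]$. By Step 1, the projection of the lower-level feasible set on $\operatorname{span}\{c,d\}$ lies between the centered balls of radii $\rho(x)\pm C\eta$. So $X$ is the whole box, and
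\[
\varphi(x)=-\rho(x)+O(\eta),\qquad F^0=\min_{x\in X}\{a^\top x-\rho(x)\|d\|\}+O(\eta).
\]
Suppose that $(x,y)\in\mathcal H$ and $c^\top y\le\varphi(x)+O(\eta)$, and let $\hat y$ be the projection of $y$. Then
\[
\|\hat y+\rho(x)c\|^2=\|\hat y\|^2+2\rho(x)c^\top y+\rho(x)^2\le C\eta,
\]
and therefore
\begin{equation}\label{near}
F(x,y)=a^\top x-\rho(x)c^\top d+O(\sqrt\eta).
\end{equation}
In particular, $F^*=\min_X\{a^\top x-\rho(x)c^\top d\}+O(\sqrt\eta)$, which gives (i). Now divide each edge of $X$ into $\lceil1/\eta\rceil$ equal parts. The resulting boxes have diameter at most $\eta$, so $\varphi_j\le\varphi+C\eta$ on $X_j$. Thus \eqref{near} holds at every point allowed by the cover, which gives (ii).

\emph{Step 3: faces of small codimension contain points with small $F$.} Let $(x^0,y^0)$ minimize $F$ on $\mathcal H$, and put $v:=(1-\eta)(x^0,y^0)$. Take any $I\subseteq[2m]$ with $|I|\le\delta m$ and any $\sigma\in\{\pm1\}^I$. We claim that the box
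\[
\{p\in\R^{2m}\mid p_i=\sigma_i-(Qv)_i\mbox{ for }i\in I,\;\;|p_i|\le\eta\mbox{ for }i\notin I\}
\]
meets the range of $B$. Otherwise, some $\zeta\in\ker B^\top$ has $\zeta^\top p>0$ on the whole box, which forces $2\|\zeta_I\|_1>\eta\|\zeta_{I^c}\|_1$. But \eqref{kashin} gives $\|\zeta_I\|_1\le C\sqrt\delta\|\zeta\|_1$, a contradiction for small $\delta$.

So let $B\Delta$ lie in the box. Then $\|\Delta\|\le C(\sqrt\delta+\eta)$. The point $v':=v+(0,\Delta)$ belongs to $\mathcal H$ and satisfies $(Qv')_I=\sigma$ and $F(v')\le F^0+\varepsilon$.

\emph{Step 4: proof of (iii).} Descend the tree as follows. If the current node branches on a row that has not yet occurred on the path, move to a child that has at most half of the leaves below this node. Otherwise, move to the child that sets a multiplier to zero. The path involves at most $\delta m$ rows, and it makes at most one side of each row active. By Step 3, its conditions on $(x,y)$ are met by a point with $F\le F^0+\varepsilon$. Almost surely, any $m$ rows of $B$ are linearly independent. As the constraints are two-sided, some $z\in Z$ is supported on rows that do not occur on the path. The leaf that we reach thus has value at most $F^0+\varepsilon$.
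\end{proof}

\section{Lower bounds for branch-and-cut}\label{sec:cut}
We first give a criterion that applies to any problem \eqref{P}, and then verify it for two classes of problems.

\subsection{A general criterion}
Fix $\tau\in\R$. Call a set $I\subseteq[q]$ \emph{primal} if some $(x,y)\in\mathcal H$ satisfies $F(x,y)<\tau$ and $g_i(x,y)=0$ for all $i\in I$. Call a set $T\subseteq[q]$ \emph{dual} if it contains the support of a point of $Z$, and hence that of a vertex of $Z$.

\begin{lem}[criterion for long derivations]\label{lem:crit}
Let $q\ge2$ and $w\ge1$ be integers, and let $R\ge1$. Let $\mathcal K$ be a family of subsets of $[q]$ that is closed under taking subsets. Suppose that random sets $\mathbf I\subseteq[q]$ and $\mathbf T\in\mathcal K$ satisfy the following conditions:
\begin{itemize}
\item[(a)] $\Prob[\mathbf T\mbox{ is dual}]\ge1/2$, and $\Prob[K\subseteq\mathbf T]\le(2R)^{-|K|}$ whenever $|K|\le2w$;
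\item[(b)] $\Prob[\mathbf I\mbox{ is primal and }K\subseteq\mathbf I]\ge q^{-2w}$ for all $K\in\mathcal K$ with $|K|\le w$;
\item[(c)] if $1\le\ell\le2w$ and $\mathcal F\subseteq\mathcal K$ consists of more than $R^\ell$ sets of size $\ell$, then there are a nonempty $\mathcal S\subseteq\mathcal F$ and a set $K_0$, properly contained in each member of $\mathcal S$, such that
\[
\Prob[K\setminus K_0\not\subseteq\mathbf I\mbox{ for all }K\in\mathcal S]\le q^{-5w}.
\]
\end{itemize}
Then every KKT derivation with bound $\tau$ has size at least $2^{w-1}$.
\end{lem}

\begin{proof}
Suppose that a derivation has size $N<2^{w-1}$. For each primal set $I$, fix a point $(x_I,y_I)$ as in the definition. For each dual set $T\in\mathcal K$, fix $(z_T,u_T)\in\mathcal D$, where $u_T$ is the indicator vector of $T$. Let $V_t(T)$ be the family of primal sets $I$ for which $(x_I,y_I,z_T,u_T)$ violates the $t$th inequality. Because of the form \eqref{sep}, the families $V_t(T)$ with $t$ fixed are totally ordered by inclusion.

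We process the inequalities in order. At each one, we discard primal sets of total $\mathbf I$-probability at most $q^{-3w}$ and dual sets of total $\mathbf T$-probability at most $2^{-w}$. We also give each remaining dual set $T$ a \emph{label} $K_t(T)\subseteq T$, of size at most $w$, such that
\begin{equation}\label{inv}
K_t(T)\not\subseteq I\quad\mbox{for all remaining }I\in V_t(T).
\end{equation}
Later discards preserve this property.

For the $i$th linking constraint, the label $T\cap\{i\}$ works, since a violation implies $i\in T\setminus I$. For any other inequality, start with the union of the labels of its premises, which is empty if there are none. A point that violates the inequality violates a premise, so \eqref{inv} holds. However, the labels may now have size up to $2w$.

We shrink them for $\ell=2w,2w-1,\dots,w+1$ in turn. As long as more than $R^\ell$ distinct labels of size $\ell$ are in use, apply (c) to them to obtain $\mathcal S$ and $K_0$. Discard all primal sets that contain no $K\setminus K_0$ with $K\in\mathcal S$. For $K\in\mathcal S$, let $V(K)$ be the largest of the families $V_t(T)$ with $T$ labeled $K$, and choose $K^*\in\mathcal S$ for which $V(K^*)$ is smallest. A remaining $I\in V(K^*)$ lies in every $V(K)$, so by \eqref{inv} it contains no member of $\mathcal S$. It does contain some $K\setminus K_0$, and therefore $K_0\not\subseteq I$. We may thus replace the label $K^*$ by $K_0$ wherever it occurs.

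A label that has been replaced does not reappear while this inequality is processed. So there are at most $q^{2w}$ replacements, and they discard $\mathbf I$-probability at most $q^{-3w}$. Finally, discard the dual sets whose labels still have more than $w$ elements. By (a), their probability is at most $\sum_{\ell=w+1}^{2w}R^\ell(2R)^{-\ell}\le2^{-w}$. This completes the construction.

Since $N2^{-w}<1/2$, some dual set $T$ remains at the end. Every primal set belongs to $V_N(T)$, because $F(x_I,y_I)<\tau$. By \eqref{inv}, all primal sets containing $K_N(T)$ have been discarded. Condition (b) now gives $q^{-2w}\le Nq^{-3w}$, which contradicts $N<2^{w-1}$.
\end{proof}

\subsection{Almost every lower-level matrix}
Let $q=m^2$, let $\|c\|=1$, and let the rows $b_1,\dots,b_q$ of $B$ be independent and uniform on the unit sphere of $\R^m$. The leader chooses the follower's resources and has the opposite objective:
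\begin{equation}\label{minmax}
\min_{x,y}~-c^\top y\;\;\mbox{s.t.}\;\;x\in[0,1]^q,\;\;y\in\arg\min_y\{c^\top y\mid By\le x\}.
\end{equation}

\begin{thm}[branch-and-cut versus one value function inequality]\label{thm:random}
There is an absolute constant $\gamma>0$ such that the following statements hold for problem \eqref{minmax} with high probability:
\begin{itemize}
\item[(i)] $F^*=0$, and there are an LLVF cover and a response list of size one with bound $0$;
\item[(ii)] every KKT derivation with bound $\tau\ge-m^{1/4}$ has size at least $2^{\gamma(m/\log m)^{1/3}}$.
\end{itemize}
\end{thm}

For the proof, let $m$ be large, and set
\[
w:=\lfloor\gamma_0(m/\log m)^{1/3}\rfloor,\qquad h:=\lceil48w\log q\rceil,
\]
where $\gamma_0>0$ is a small absolute constant. Write $B_J$ for the submatrix with rows in $J$. The restricted isometry theorem \cite[Theorem 5.65]{Ver} states that, if $\theta\in(0,1)$ and $m\ge C\theta^{-2}k\log q$, then $\|B_JB_J^\top-\mathrm{Id}\|\le\theta$ for all $|J|\le k$ with probability at least $1-2\exp(-\theta^2m/C)$. Hence, with high probability,
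\begin{equation}\label{rip}
\|B_JB_J^\top-\mathrm{Id}\|\le1/w\;\;\mbox{ if }|J|\le4w,\qquad\|B_J\|^2\le2\;\;\mbox{ if }|J|\le h.
\end{equation}
Fix such a matrix $B$. Let $\xi$ be a standard Gaussian vector in $\R^m$, and put
\[
I_s(\xi):=\{i\in[q]\mid b_i^\top\xi\ge s\},\qquad\mathbf I:=I_1(\xi),\qquad p:=\Prob[\xi_1\ge2].
\]
For $|J|\le4w$, the covariance matrix of $B_J\xi$ has its eigenvalues in $[1-1/w,1+1/w]$. Up to absolute factors, the density of $B_J\xi$ therefore lies between the centered Gaussian densities with covariances $(1-1/w)\mathrm{Id}$ and $(1+1/w)\mathrm{Id}$. Under these two densities, the set $[2,\infty)^J$ has probability $(p+O(1/w))^{|J|}$. So there is an absolute constant $\kappa\ge1$ with
\begin{equation}\label{indep}
\kappa^{-1}p^{|J|}\le\Prob[J\subseteq I_2(\xi)]\le\kappa p^{|J|}\quad\mbox{for }|J|\le4w.
\end{equation}
The $q$ events $i\in\mathbf I$ depend on only $m$ random numbers, so sunflower lemmas for product measures do not apply. We replace them by a second moment estimate, which we amplify by Gaussian concentration.

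\begin{lem}[sunflowers for random half-spaces]\label{lem:half}
Under \eqref{rip}, condition (c) of Lemma \ref{lem:crit} holds for $\mathcal K=2^{[q]}$ and $R:=256\kappa^6wh/p$.
\end{lem}

\begin{proof}
Let $K_0$ be maximal among the sets that lie in more than $R^{\ell-|K_0|}$ members of $\mathcal F$. The empty set qualifies and no set of size $\ell$ does. Let $\mathcal S$ consist of the members that contain $K_0$, and call the sets $K\setminus K_0$ with $K\in\mathcal S$ \emph{petals}. They have a common size $s\in[1,2w]$. Let $L$ and $L'$ be independent uniformly random petals. Maximality gives $\Prob[J\subseteq L]\le R^{-|J|}$ for all $J$, whence
\begin{equation}\label{overlap}
\E\big[p^{-|L\cap L'|}\,\mathbf 1_{L\cap L'\ne\emptyset}\big]\le\Big(1+\frac1{pR}\Big)^{2w}-1\le\frac{4w}{pR}\le1.
\end{equation}
Define two functions of $\xi$ by
\[
U:=p^{-s}\,\Prob_L[L\subseteq I_2(\xi)],\qquad V:=p^{-2s}\,\Prob_{L,L'}[L\cup L'\subseteq I_2(\xi),\ L\cap L'\ne\emptyset].
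\]
By \eqref{indep} and \eqref{overlap}, we have $\E U\ge1/\kappa$, $\E U^2\le2\kappa$, and $\E V\le4\kappa w/(pR)$. The Paley--Zygmund and Markov inequalities yield
\[
\Prob\Big[U\ge\frac1{2\kappa}\Big]\ge\frac1{8\kappa^3},\qquad\Prob\Big[V\ge\frac1{4\kappa^2h}\Big]\le\frac1{16\kappa^3}.
\]
Thus the set $\mathcal G:=\{\xi\mid V<U^2/h\}$ has probability at least $1/(16\kappa^3)$.

For $\xi\in\mathcal G$, no set of at most $h$ indices meets all petals contained in $I_2(\xi)$. Indeed, such a set would split these petals into at most $h$ classes, each with a common element. The Cauchy--Schwarz inequality would then give $V\ge U^2/h$.

Let $\mathcal B$ be the set of $\xi'$ for which $I_1(\xi')$ contains no petal. For $\xi\in\mathcal G$ and $\xi'\in\mathcal B$, the set $I_2(\xi)\setminus I_1(\xi')$ meets every petal contained in $I_2(\xi)$. It therefore has a subset $J$ of size $h$. Since $b_i^\top(\xi-\xi')>1$ for $i\in J$, we get from \eqref{rip} that
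\[
h\le\|B_J(\xi-\xi')\|^2\le2\|\xi-\xi'\|^2.
\]
The Gaussian concentration inequality $\Prob[\mathcal G]\,\Prob[\mathcal B]\le\exp(-\operatorname{dist}(\mathcal G,\mathcal B)^2/4)$, see \cite{Led}, now gives $\Prob[\mathcal B]\le16\kappa^3\exp(-h/8)\le16\kappa^3q^{-6w}\le q^{-5w}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Let $\mathbf T$ be a uniformly random subset of $[q]$ of size $3m$. By Wendel's theorem \cite{Wen}, $3m$ independent uniform points of the sphere lie in a common hemisphere with probability $2^{1-3m}\sum_{j<m}\binom{3m-1}{j}$, which tends to $0$. By Markov's inequality, $B$ has with high probability the following property: for at least half of the sets $\mathbf T$, the rows in $\mathbf T$ positively span $\R^m$. These sets are dual. It also follows that $Z\ne\emptyset$, that $\mathcal H$ is bounded, and that $S(0)=\{0\}$.

The response $y=0$ is feasible for every $x\in[0,1]^q$. So $\varphi\le0$, and the inequality $c^\top y\le0$ gives $F\ge0$. Equality holds at $(0,0)$, which proves (i).

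For (ii), we apply Lemma \ref{lem:crit}. Condition (c) is Lemma \ref{lem:half}. Condition (a) holds because $\Prob[K\subseteq\mathbf T]\le(3/m)^{|K|}$ and $R=O(w^2\log m)=o(m)$.

It remains to check (b). Put $\lambda:=2m^{9/20}$. With probability at least $1-2q\exp(-m^{1/10}/8)$, the matrix $B$ satisfies $\lambda|b_i^\top c|\le1$ for all $i$. Fix such a matrix. Except on an event of probability at most $2(q+1)\exp(-m^{2/5}/2)$, we have $|c^\top\xi|\le m^{1/5}$ and $\|B\xi\|_\infty\le m^{1/5}$. In that case, let
\[
y:=\frac{\xi+\lambda c}{m^{1/5}+1},\qquad x_i:=\max\{b_i^\top y,0\},\quad i\in[q].
\]
Then $(x,y)\in\mathcal H$ and $F(x,y)\le-(\lambda-m^{1/5})/(m^{1/5}+1)<-m^{1/4}\le\tau$. For $i\in\mathbf I$, we have $b_i^\top y\ge0$, so that $g_i(x,y)=0$. Hence $\mathbf I$ is primal. By \eqref{indep}, for $|K|\le w$ and large $m$,
\[
\Prob[\mathbf I\mbox{ is primal and }K\subseteq\mathbf I]\ge p^w/\kappa-2(q+1)\exp(-m^{2/5}/2)\ge q^{-2w}.
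\]
The size of the derivation is therefore at least $2^{w-1}$.
\end{proof}

\begin{rem}
For problem \eqref{minmax}, strong duality reads $c^\top y=-z^\top x$. The primal-dual inequality of \cite{KLPS} replaces $x$ here by its bound, which gives $c^\top y\le0$. So Theorem \ref{thm:random} also shows that the cutting planes listed in Remark \ref{rem:scope} cannot reproduce that inequality efficiently.
\end{rem}

\subsection{An explicit problem}
Let $x\in\R^{k\times k}$, $y=(y^1,y^2)\in\R^k\times\R^k$, and $c^\top y:=e^\top y^1-e^\top y^2$. Consider
\begin{equation}\label{assign}
\min_{x,y}~-c^\top y\;\;\mbox{s.t.}\;\;(x,y)\in[0,1]^{k^2+2k},\;\;y\in\arg\min_y\{c^\top y\mid y^2_j-y^1_i\le x_{ij},\ i,j\in[k]\}.
\end{equation}
The lower level is the dual of the assignment problem with costs $x$. Its $q=k^2$ constraints are indexed by the edges of the complete bipartite graph, and $Z$ is the set of doubly stochastic matrices.

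We need the \emph{spread lemma} of \cite{ALWZ}, in the sharper form of \cite{Rao}; see also \cite{LMMPZ}. Let $s\ge2$, $0<\varepsilon\le1/2$, and $\lambda\ge C\log(s/\varepsilon)$. Let $L$ be a random subset of a finite set, with $|L|\le s$ and $\Prob[J\subseteq L]\le\lambda^{-|J|}$ for all $J$. Then a uniformly random subset of the ground set contains a possible value of $L$ with probability at least $1-\varepsilon$.

\begin{thm}[separation with data in $\{0,\pm1\}$]\label{thm:assignment}
Problem \eqref{assign} has $F^*=0$, and it has an LLVF cover and a response list of size one with bound $0$. There is an absolute constant $\gamma>0$ such that, for large $k$, every KKT derivation with bound $\tau>-1$ has size at least $2^{\gamma(k/\log^2k)^{1/3}}$.
\end{thm}

\begin{proof}
The first claim follows as before, since $y=0$ is always feasible and $0\in S(0)$.

Let $\mathcal K$ be the family of matchings, and let $\mathbf T$ be a uniformly random perfect matching. Color the $2k$ vertices independently and uniformly with $0$ and $1$, and let $\mathbf I$ be the set of monochromatic edges. Set
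\[
w:=\lfloor\gamma_0(k/\log^2k)^{1/3}\rfloor,\qquad\lambda:=C\log(4wq^{5w}),\qquad R:=8w\lambda^2=O(w^3\log^2k).
\]
For small $\gamma_0$, we have $2R+2w\le k$. The set $\mathbf T$ is always dual, and $\Prob[K\subseteq\mathbf T]\le(k-2w)^{-|K|}$ for $|K|\le2w$. So condition (a) of Lemma \ref{lem:crit} holds.

Suppose that the two sides have different numbers of ones. After exchanging the colors if necessary, the coloring is a vector $y$ with $c^\top y\ge1$. The choice $x_{ij}:=\max\{y^2_j-y^1_i,0\}$ then shows that $\mathbf I$ is primal. A matching with at most $w$ edges lies in $\mathbf I$ with probability at least $2^{-w}$. Given this, the numbers of ones differ with probability at least $1/2$, since some vertex is uncovered. So (b) holds.

Condition (c) is essentially the matching sunflower lemma of \cite{CGRSS}; we include a proof. For a vertex set $U$ and a matching $K_0$ within $U$, let $\mathcal F(U,K_0)$ consist of the members of $\mathcal F$ that cover $U$ and whose edges within $U$ are exactly those of $K_0$. Choose $(U,K_0)$ to maximize
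\[
|\mathcal F(U,K_0)|\,(2\lambda)^{|U|}(2w)^{|K_0|},
\]
and put $\mathcal S:=\mathcal F(U,K_0)$. This quantity exceeds $R^\ell$ for $U=\emptyset$ and is at most $R^\ell$ for $|U|=2\ell$. Hence $|U|<2\ell$, and $K_0$ is a proper subset of each member of $\mathcal S$.

For $K\in\mathcal S$, let $L(K)$ be the set of vertices of $K$ outside $U$. Let $J$ be contained in some $L(K)$. Each side of $U\cup J$ then has at most $2w$ vertices. A member of $\mathcal S$ that covers $J$ induces on $U\cup J$ a matching $K_1\supseteq K_0$, and every edge of $K_1\setminus K_0$ meets $J$. Charge each such edge to one of its ends in $J$. By maximality, the fraction of $\mathcal S$ that covers $J$ is at most
\[
(2\lambda)^{-|J|}\sum_{K_1}(2w)^{-|K_1\setminus K_0|}\le(2\lambda)^{-|J|}\Big(1+\frac{2w}{2w}\Big)^{|J|}=\lambda^{-|J|}.
\]
By the spread lemma, some $L(K)$ is colored entirely with $1$ with probability at least $1-q^{-5w}$.

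Now fix the colors on $U$. No edge of $K\setminus K_0$ lies within $U$, so some color pattern on $L(K)$ ensures $K\setminus K_0\subseteq\mathbf I$. Choose one such pattern for each $K$. Changing all patterns to demand $1$ at a given vertex cannot increase the probability that at least one pattern occurs. Indeed, given the other colors, this can only turn a conditional probability of $1$ into $1/2$. After doing this at every vertex, we arrive at the event just estimated. This proves (c), and Lemma \ref{lem:crit} completes the proof.
\end{proof}

\section{The reverse separation and a stronger relaxation}\label{sec:reverse}
\subsection{A problem that favors the KKT reformulation}
For $y=(y_0,y_1,\dots,y_n)$, consider
\begin{equation}\label{norms}
\min_{x,y}~-y_0\;\;\mbox{s.t.}\;\;x\in[-1,1]^n,\;\;y\in\arg\min_y\{e^\top y\mid\pm x_i\le y_i\le y_0\le2,\ i\in[n]\}.
\end{equation}
Here $\varphi(x)=\|x\|_1+\|x\|_\infty$, $F^*=-1$, and $F^0=-2$.

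\begin{thm}[complementarity branching versus estimates of $\varphi$]\label{thm:reverse}
Problem \eqref{norms} has a KKT tree of size $3n+1$ with bound $-1$. An LLVF cover with bound greater than $-2$ has size at least $2^n$. For large $n$, a response list with bound greater than $-2$ has size at least $\exp(n/200)$.
\end{thm}

\begin{proof}
Let $z_i^\pm$ and $z_i^0$ be the multipliers of $\pm x_i\le y_i$ and $y_i\le y_0$. On $Z$, we have $z_i^++z_i^-\ge1$ and $\sum_iz_i^0\ge1$. For $i=1,\dots,n$, branch on $y_i\le y_0$ and continue in the child with $z_i^0=0$. The last of these children is infeasible. In the child with $y_i=y_0$, branch on $x_i\le y_i$ and then, where $z_i^+=0$, on $-x_i\le y_i$. This gives two leaves with $y_0=\pm x_i\le1$ and one infeasible leaf, which proves the first claim.

For $x\in X$, let $y(x):=(2,|x_1|,\dots,|x_n|)$. Then $(x,y(x))\in\mathcal H$ and $F(x,y(x))=-2$. In a cover of size less than $2^n$, some $X_j$ contains two vertices of the cube. At their midpoint $x$, concavity gives $\varphi_j(x)\ge n+1\ge\|x\|_1+2=e^\top y(x)$. So the bound of the cover is $-2$.

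An affine response $r$ excludes $(x,y(x))$ only if $r(x)$ is feasible and $e^\top r(x)<\|x\|_1+2$. The last $n$ components of $r(x)$ are then within distance $2$ of $|x|:=(|x_1|,\dots,|x_n|)$. So the distance $\Delta(x)$ from $(x,|x|)$ to the graph of these components is at most $2$. This graph is an affine subspace of codimension $n$ in $\R^{2n}$.

Let $x$ be uniform on the cube. The pairs $(x_i,|x_i|)$ are independent, range over a set of diameter $2$, and have covariance $\operatorname{diag}(1/3,1/12)$. Hence $\E\Delta^2\ge n/12$. The distance to an affine subspace is convex and $1$-Lipschitz. Talagrand's inequality \cite[Section 4.2]{Led} therefore gives $\Prob[|\Delta-\nu|\ge t]\le4\exp(-t^2/16)$ for a median $\nu$ of $\Delta$. It follows that $\E(\Delta-\nu)^2\le64$ and $\nu\ge\sqrt{n/12}-8$, so $\Prob[\Delta\le2]\le\exp(-n/200)$ for large $n$. A list of size less than $\exp(n/200)$ thus fails to exclude some point $(x,y(x))$.
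\end{proof}

\subsection{Responses that depend on both variables}
The weakness just found comes from estimating $\varphi(x)$ without regard to $y$. We now allow responses that depend on $(x,y)$, as the polynomial extensions of \cite{NWYZ} do.

\begin{defn}[response tree]
A \emph{response tree} is a binary tree that subdivides $\mathcal H$ by hyperplanes. Each leaf polytope $\mathcal L$ carries an affine map $r:\R^{n+m}\to\R^m$ with $g(x,r(x,y))\le0$ on $\mathcal L$. The size of the tree is the number of leaves, and its bound is the least of the values
\[
\min\{F(x,y)\mid(x,y)\in\mathcal L,\ c^\top y\le c^\top r(x,y)\}.
\]
\end{defn}

Since $\varphi(x)\le c^\top r(x,y)$ on $\mathcal L$, this is a relaxation of \eqref{LLVFR}. It needs no lower-level multipliers. The improving directions in the next proof are a familiar tool in linear bilevel optimization; cf. \cite{HJS}.

\begin{thm}[simulation and simultaneous separation]\label{thm:both}
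The following statements hold:
\begin{itemize}
\item[(i)] If a problem \eqref{P} has a KKT tree of size $N$ with bound greater than $\tau$, then it has a response tree of size $N$ with bound greater than $\tau$.
\item[(ii)] Combine problems \eqref{assign} and \eqref{norms}, with $n=k$, on disjoint variables, adding the objectives at each level. Then $F^*=-1$, and for each $\tau<-1$ there is a response tree of size $3k+1$ with bound greater than $\tau$. Every KKT derivation, LLVF cover, or response list with bound greater than $-2$ has size $2^{\Omega((k/\log^2k)^{1/3})}$.
\end{itemize}
\end{thm}

\begin{proof}
For (i), replace each branching $g_i=0$ or $z_i=0$ by the branching $g_i\ge-\eta$ or $g_i\le-\eta$, with $\eta>0$ small. Consider a leaf of the KKT tree that imposes $g_i=0$ for $i\in I$ and $z_j=0$ for $j\in J$.

If some $z\in Z$ vanishes on $J$, then $F>\tau$ on $\mathcal H\cap\{g_i=0,\ i\in I\}$. By compactness, $F>\tau$ on the new leaf once $\eta$ is small, and we take $r(x,y):=y$. Otherwise, Farkas' lemma gives a vector $\Delta$ with $c^\top\Delta<0$ and $(B\Delta)_i\le0$ for $i\notin J$. Scale it so that $\|B\Delta\|_\infty\le\eta$. Then $r(x,y):=y+\Delta$ is feasible on the new leaf, and no point satisfies $c^\top y\le c^\top r(x,y)$.

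For (ii), apply this construction to the tree of Theorem \ref{thm:reverse} in the second block. At leaves of the first kind, let the response be $0$ in the first block. This forces the first block to contribute at least $0$ to $F$. At leaves of the second kind, let the response leave the first block unchanged. The resulting bound exceeds $\tau$.

Given a KKT derivation with bound greater than $-2$, fix the second block at an optimal solution, together with a pair $(z,u)$ that satisfies its linking constraints. This leaves a derivation for \eqref{assign} with bound greater than $-1$, and Theorem \ref{thm:assignment} applies. Given a cover or a list with bound greater than $-2$, fix the first block at $(0,0)$, where both its objectives and its value function vanish. This leaves a cover or a list for \eqref{norms} with bound greater than $-2$, and Theorem \ref{thm:reverse} applies.
\end{proof}

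Table \ref{tab} collects the separations.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
\hline
\textbf{Problem}&\textbf{KKTR}&\textbf{LLVFR}\\
\hline
\eqref{gauss}, almost all&trees: $2^{\Omega(m)}$&covers: $(C/\varepsilon^2)^n$\\
\eqref{minmax}, almost all&derivations: $2^{\Omega((m/\log m)^{1/3})}$&covers, lists: $1$\\
\eqref{assign}&derivations: $2^{\Omega((k/\log^2k)^{1/3})}$&covers, lists: $1$\\
\eqref{norms}&trees: $3n+1$&covers, lists: $2^{\Omega(n)}$\\
any problem \eqref{P}&trees: $N$&response trees: at most $N$\\
\hline
\end{tabular}
\medskip
\caption{Certificate sizes, at the accuracies stated in the corresponding theorems.}\label{tab}
\end{table}

\section{Conclusions and future work}
For global optimization, the choice between \eqref{KKTR} and \eqref{LLVFR} can change the effort by an exponential factor, even for linear problems, where both models are exact. With their classical relaxations, neither dominates the other. The value function reformulation wins on almost all problems of two natural random classes, and on the second class it wins even against general branch-and-cut. With responses that depend on both variables, it also dominates complementarity branching on every linear problem.

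These results concern certificates of global optimality. They do not bound the iteration counts of the local Newton methods in \cite{ZZ}. We also leave three questions open: whether the exponent $1/3$ in Theorem \ref{thm:random} can be raised to $1$, whether Theorem \ref{thm:typical}(iii) survives the addition of split cuts, and whether response trees can simulate linear branch-and-cut on \eqref{KKTR} with polynomial overhead.

\section*{Further attributions}
The use of Kashin's theorem in Step 3 of Theorem \ref{thm:typical} adapts the neighborliness argument of N. Linial and I. Novik, \emph{How neighborly can a centrally symmetric polytope be?}, Discrete Comput. Geom. \textbf{36} (2006), 273--281. The reduction to all-ones patterns in the proof of Theorem \ref{thm:assignment} is taken from \cite{LMMPZ}.

\end{document}
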